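# NEARLY OPTIMAL ROUNDING GUARANTEES FOR PACKING AND COVERING INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a covering integer program with $n$ constraints, coefficients and costs in $[0,1]$, right-hand sides at least $B\ge1$, no upper bounds on the variables, and LP optimum $y^*$. Srinivasan's rounding guarantee for such programs is governed by $\ln(nB/y^*)$. We remove the factor $B$ from this logarithm and determine the leading constant. Let $h(\alpha)=\alpha-1-\ln\alpha$ and $L=\ln(3+n/y^*)$. In deterministic polynomial time we find a solution of cost at most $\alpha y^*$, where $Bh(\alpha)\le L+O(\ln 2L)$. We prove a corresponding bound for packing programs that have $B>1$ or a 0/1 matrix. In both bounds, $n/y^*$ may be replaced by a parameter that never exceeds it and never exceeds the largest column sum divided by $B$. For every integer $B$, we construct 0/1 programs whose integrality gaps match our covering bound and our 0/1 packing bound up to the $O(\ln 2L)$ term. For $y^*\ge n$, we show that the worst-case relative loss is of order $\min\{n/y^*,\sqrt{n/(By^*)}\}$.

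**Key words.** approximation algorithms, covering integer programs, discrepancy, integrality gap, packing integer programs, pessimistic estimators, randomized rounding

**AMS subject classifications.** 90C27, 90C10, 68W25, 60C05

## 1. Introduction.

Srinivasan [17] showed that the cost of rounding a packing or covering program is controlled by the number of constraints per unit of LP value. We determine this cost up to lower-order terms. Our algorithm follows a deterministic walk that protects the constraints close to violation, and then rounds the remaining fractional variables with larger and larger safety margins.

### 1.1. Previous work.

DEFINITION 1.1. *Let $A\in[0,1]^{n\times m}$, $b\in[1,\infty)^n$ and $c\in[0,1]^m$. A packing integer program (PIP) maximizes $c^Tz$ over $z\in Z_+^m$ with $Az\le b$; it may also have integer upper bounds on the variables. A covering integer program (CIP) minimizes $c^Tz$ over $z\in Z_+^m$ with $Az\ge b$. The width is $B=\min_i b_i$, the largest column sum of $A$ is $\Delta$, and the optimum of the LP relaxation is $y^*$. A 0/1 program is one with $A\in\{0,1\}^{n\times m}$ and $b$ integral.*

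The randomized rounding of Raghavan & Thompson [14], derandomized by Raghavan [13], gives guarantees that depend on $n$ and $B$. Using the FKG inequality, Srinivasan [17] obtained PIP solutions of value

$$\Omega\big(\min\{y^*,(K y^*/n^{1/B})^{B/(B-1)}\}\big)\tag{1.1}$$

for a constant $K>0$, with $B+1$ in place of $B$ for 0/1 programs. For CIPs he obtained the ratio

$$1+O\Big(\max\Big\{\ln(nB/y^*)/B,\ \sqrt{\ln(2\lceil nB/y^*\rceil)/B}\Big\}\Big).\tag{1.2}$$

Slavík [15] gave a sharper bound for unweighted set cover.

Later work, starting with [18], concentrated on column sparsity. Chen, Harris & Srinivasan [7] achieve the ratio $1+\gamma+O(\ln(1+\sqrt\gamma))$ for CIPs, where $\gamma=\ln(1+\Delta)/B$. Chekuri & Quanrud [5] prove related bounds by rounding and then repairing the violated constraints. For PIPs, Chekuri, Quanrud & Torres [6] obtain the ratio $\Omega((1+\Delta/B)^{-1/(B-1)})$ when $B\ge2$, and $1-\epsilon$ when $B=\Omega(\epsilon^{-2}\ln(\Delta/\epsilon))$. If all costs are $1$, all column sums are equal, and all constraints are tight with right-hand side $B$, then $\Delta=nB/y^*$. For large $B$, these results therefore involve the same logarithm as (1.2).

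Discrepancy theory [4, 16, 10] offers another way to round; see [2, 3]. The recent algorithm of Guo, Fang & Lu [8] for the Komlós problem yields an additive error of $O(\sqrt\Delta)$ in each constraint. Relative to $B$, this error is very small when $\Delta\ll B$, but it grows polynomially in $\Delta/B$.

### 1.2. Proposed method.

It helps to see informally where the factor $B$ in (1.2) comes from. Suppose that $B$ is large and that we aim for a ratio $1+\theta$, with $\theta$ roughly $B^{-1/2}$. We can then spend about $y^*/\sqrt B$ on repairs. A violated constraint is typically short by about $\sqrt B$, so we can afford only about $y^*/B$ violations.

Instead of repairing, we move the fractional solution in small steps and stop any constraint that comes near violation from getting worse. Each protected constraint leaves only a few variables fractional. We scale these variables slightly more and round them again, which costs roughly $\theta$ per variable. In this way we can afford to protect nearly $y^*$ constraints.

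Protecting dangerous rows by linear conditions is due to Beck & Fiala [4] and Lovett & Meka [10]. Bansal [2] combined it with Chernoff-type concentration. Choosing a deterministic direction by counting eigenvalues follows Levy, Ramadas & Rothvoss [9] and Pesenti & Vladu [12]. We combine these ideas with three further ingredients:

- The potential of a row is Raghavan's estimator raised to a power just below $1$. This preserves the constant in the Chernoff exponent.
- Only the variables that are still fractional are rescaled, by geometrically increasing amounts. The resulting costs telescope.
- Each row is split according to the costs of its variables. A row is then charged for the average cost of its variables rather than the largest.

### 1.3. Approximation bounds achieved.

Our bounds use the following parameter.

DEFINITION 1.2. *The density of a feasible fractional solution $x$ of value $y=c^Tx>0$ is*

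$$r=\frac1y\sum_{i=1}^n\frac{\sum_jA_{ij}c_jx_j}{\max\{b_i,(Ax)_i\}}.$$

Each summand is at most $1$, and each denominator is at least $B$. Hence

$$r\le\min\{n/y,\ \Delta/B\}.\tag{1.3}$$

Throughout, $h(\alpha)=\alpha-1-\ln\alpha$. Put $L=\ln(3+r)$. Theorems 3.5 and 4.1 round $x$ to a feasible integral solution whose value is no worse than $\alpha y$, where

$$Bh(\alpha)\le L+O(\ln 2L)\qquad\text{for CIPs},\tag{1.4}$$

$$Bh(\alpha)+\ln\alpha\le L+O(\ln(2\min\{B,L\}))\qquad\text{for PIPs with }B>1.\tag{1.5}$$

For 0/1 PIPs of any width, (1.5) holds with $B+1$ in place of $B$. We also show that an additive loss of $O(\min\{n,\sqrt{ny/B}\})$ is always achievable. In particular, with $\Gamma=\ln(1+n/y^*)$, we obtain the ratios

$$1+O\big(\Gamma/B+\sqrt{\Gamma/B}\big)\ \text{ for CIPs},\qquad 1-O\big(\sqrt{\Gamma/B}\big)\ \text{ for PIPs}.\tag{1.6}$$

These bounds are essentially the best possible relative to the LP value. For every integer $B$, Theorem 5.2 matches (1.4) and the 0/1 form of (1.5) up to the $O(\ln 2L)$ term. Consider, for instance, programs with $n/y^*\le R$ and width at least $B$, where $R\to\infty$ and $B/\ln R\to\infty$. The worst ratio of the integral optimum to $y^*$ is then

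$$1\pm(1+o(1))\sqrt{2\ln R/B},$$

with the plus sign for covering and the minus sign for packing. This holds however fast $B$ grows. Theorem 5.3 shows that the additive bound has the right order when $y^*\ge n$.

For a concrete comparison, take $n/y^*=\Delta/B=\ln B$. The bound (1.2), the ratio of [7], and the row error from [8] all correspond to a relative loss of order $\sqrt{\ln B/B}$. Our bound is $(1+o(1))\sqrt{2\ln\ln B/B}$.

The new case of (1.4) and (1.5) is that in which $B$ exceeds a fixed power of $L$. For smaller $B$ they follow from the repair arguments of [5, 6], which we include in the appendix. We claim no improvement for set cover.

Section 2 sets up notation. Section 3 develops the rounding procedure and applies it to PIPs. Its lemmas cover CIPs as well, and § 4 draws the conclusions for them. Section 5 gives the matching instances, and § 6 concludes.

## 2. Preliminaries.

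All implied constants are absolute. Running times count operations on real numbers, including evaluations of elementary functions.

Let $\sigma=1$ for a PIP and $\sigma=-1$ for a CIP. For $u,u'\in\Re_+^m$, define

$$\mathrm{fr}(u)=u-\lfloor u\rfloor,\qquad F(u)=\sum_{j:\,u_j\notin Z}c_j,\qquad \mathrm{loss}(u,u')=\sigma c^T(u-u').$$

Note that $c^T\mathrm{fr}(u)\le F(u)$. To round a coordinate *safely* is to round it down in a PIP and up in a CIP. To round it *greedily* is to do the opposite. Safe rounding harms no constraint, and greedy rounding has non-positive loss.

Given a feasible fractional solution $x$, multiply row $i$ of $A$ by $B/\max\{b_i,(Ax)_i\}\le1$ and replace $b_i$ by $B$. Every solution of the new program is feasible for the old one, and the density is unchanged. All right-hand sides now equal $B$, with $Ax\le B\mathbf 1$ for a PIP and $Ax=B\mathbf 1$ for a CIP. We call such a program and solution *normalized*, and put

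$$\kappa_i=\frac1B\sum_jA_{ij}c_jx_j,\qquad N=\sum_i\kappa_i=ry.$$

Let $\phi(t)=(e^t-1)/t$. We use the following elementary estimates.

FACT 1.

(a) $h(1+u)\le u^2/2+|u|^3$ for $|u|\le1/2$, and $h(1-u)\ge u^2/2$ for $0\le u<1$. Also, $0\le h'\le1$ on $[1,\infty)$.

(b) Both $|\alpha-1|$ and $|\ln\alpha|$ are $O(h(\alpha)+\sqrt{h(\alpha)})$.

(c) $Bh(\alpha)+\ln\alpha\ge(B-1)h(\alpha)-1$.

(d) For $0<t\le1$, we have $1-t\le\phi(-t)\le1\le\phi(t)\le1+t$ and $|1/\phi(\pm t)-1|\le t(1+t)/2$.

The next lemma records what independent rounding followed by repair achieves. Part (a) follows the argument of [6], and part (b) that of [5]. The proofs are in the appendix.

LEMMA 2.1. *Let a normalized program and solution $x$ of value $y$ be given, and let $T>0$ satisfy $Bh(T)\ge1$. The following can be found in deterministic polynomial time.*

*(a) For a PIP and $T<1$: a vector $z\in Z_+^m$ with $z\le\lceil Tx\rceil$, $Az<B\mathbf 1$ and*
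$$c^Tz\ge Ty-BNe^{-Bh(T)}.$$

*(b) For a CIP, $T>1$ and $0<\epsilon<1$: a feasible $z\in Z_+^m$ with*
$$c^Tz\le Ty/(1-\epsilon)+2BNe^{-Bh(T)}/\epsilon.$$

## 3. Approximating Packing Integer Programs.

Lemmas 3.1–3.4 hold for both values of $\sigma$. They lead to Theorem 3.5, and will be used again in § 4.

A *row system* is a finite family of vectors $a_i\in[0,1]^m$, each carrying three numbers:

- a *weight* $w_i\ge0$, with $w_i\ge c_j$ whenever $a_{ij}>0$;
- a *rate* $\vartheta_i\in(0,1]$;
- an *allowance* $\Lambda_i\ge0$.

Given $\rho\in(0,1)$, we write $\Phi_0=\sum_iw_ie^{-\rho\Lambda_i}$.

LEMMA 3.1. *Given a row system, $\rho\in(0,1)$, $\lambda>0$ and $u\in\Re_+^m$, we can find $u'$ with $\lfloor u\rfloor\le u'\le\lceil u\rceil$ such that*

*(i) $\sigma a_i\cdot u'\le\Lambda_i/\vartheta_i+\sigma\phi(\sigma\vartheta_i)\,a_i\cdot u$ for all $i$, and*

*(ii) $\mathrm{loss}(u,u')+\lambda F(u')\le4\lambda\Phi_0/(1-\rho)$.*

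*The algorithm is deterministic. Its running time is polynomial in $m$, the number of rows, $1/\lambda$ and $\max_ie^{\Lambda_i}$.*

*Proof.* First round greedily every coordinate that occurs in no row. All remaining fractional coordinates have $c_j\le W:=\sum_iw_i$. If $W=0$ we are done, so assume $W>0$.

We keep $\lfloor u\rfloor$ fixed and move a vector $f\in[0,1]^m$, starting from $f^0=\mathrm{fr}(u)$. Only fractional coordinates move. Put $\beta_{ij}=e^{\sigma\vartheta_ia_{ij}}-1$, and define

$$P_i(f)=e^{-\Lambda_i}\prod_j\frac{1+\beta_{ij}f_j}{1+\beta_{ij}f^0_j},\qquad \Phi(f)=\sum_iw_iP_i(f)^\rho.$$

Thus $\Phi(f^0)=\Phi_0$. With $\lambda'=2\lambda/(1-\rho)$ and $\eta=\lambda'\Phi_0/m$, let

$$\Psi(f)=-\sigma c^Tf+\lambda'\Phi(f)+\eta\sum_jf_j(1-f_j).$$

We will decrease $\Psi$ while keeping every $P_i\le1$. We stop as soon as $(1-\rho)F(f)\le2\Phi(f)$.

*Choosing a direction.* Suppose that we have not stopped. Call row $i$ *heavy* if $P_i(f)\ge1/2$. The heavy rows have total weight at most $2\Phi(f)<(1-\rho)F(f)$. For $\tau\ge0$, let $J_\tau$ be the set of fractional coordinates with $c_j>\tau$. Then

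$$\int_0^\infty|\{i\text{ heavy}:w_i>\tau\}|\,d\tau<(1-\rho)\int_0^\infty|J_\tau|\,d\tau.$$

Choose $\tau$ at which the same strict inequality holds for the integrands, and put $J=J_\tau$. A row of weight at most $\tau$ vanishes on $J$. So fewer than $(1-\rho)|J|$ heavy rows are nonzero on $J$.

Define $\gamma_i\in\Re^J$ by $\gamma_{ij}=\beta_{ij}/(1+\beta_{ij}f_j)$. This is the gradient of the concave function $\ln P_i$ in the coordinates $J$. Let $Q=\sum_iw_iP_i^\rho\gamma_i\gamma_i^T$, and let $D$ be the diagonal part of $Q$. The Hessian of $\Phi$ on $\Re^J$ is $\rho(\rho Q-D)$.

A zero diagonal entry of $Q$ gives a zero row and column. On the other coordinates, $\rho Q-D$ is congruent to $\rho D^{-1/2}QD^{-1/2}-I$. The matrix $\rho D^{-1/2}QD^{-1/2}$ is positive semidefinite with trace at most $\rho|J|$, so at most $\rho|J|$ of its eigenvalues exceed $1$. The Hessian is therefore negative semidefinite on a subspace of dimension at least $(1-\rho)|J|$, which symmetric Gaussian elimination finds.

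This subspace contains a unit vector $v$ orthogonal to $\gamma_i$ for every heavy $i$. Choose its sign so that $\nabla\Psi(f)\cdot v\le0$.

*Taking a step.* Put $G=2\sqrt m$. Since $|\gamma_{ij}|\le e-1$ throughout the cube, we always have $\sum_j|\gamma_{ij}v_j|\le G$. Let

$$\zeta=\Phi_0/(2mG^3W)\le1/(2G).$$

Move to $f+sv$, where $s\le\zeta$ is as large as the cube permits.

By concavity, $P_i$ does not increase along the step if $i$ is heavy. For any other row, it grows by a factor of at most $e^{1/2}<2$. So all $P_i$ stay at most $1$.

The first three derivatives of $\rho\ln P_i(f+sv)$ in $s$ are bounded in absolute value by $G$, $G^2$ and $2G^3$. Hence the third derivative of $\Phi$ along the step is at most $6G^3W$. By Taylor's theorem,

$$\Psi(f+sv)\le\Psi(f)-\eta s^2+\lambda'G^3Ws^3\le\Psi(f)-\eta s^2/2.$$

At most $m$ steps have $s<\zeta$, since each such step makes a coordinate integral. Every other step lowers $\Psi$ by at least $\eta\zeta^2/2$, and $\Psi$ can fall by at most $mW+2\lambda'\Phi_0$ in total. As $W/\Phi_0\le\max_ie^{\Lambda_i}$, the running time is as stated.

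*The output.* Let $f$ be the final vector and $u'=\lfloor u\rfloor+f$. The stopping rule gives $\lambda F(u')\le\lambda'\Phi(f)$. Since $\Psi(f)\le\Psi(f^0)$,

$$\mathrm{loss}(u,u')+\lambda F(u')\le\lambda'\Phi_0+\eta m/4\le2\lambda'\Phi_0.$$

This is (ii). For (i), let $t=\sigma\vartheta_i$. We use, in turn, concavity of the logarithm, the bound $P_i(f)\le1$, and convexity of the exponential:

$$t\,a_i\cdot f\le\sum_j\ln(1+\beta_{ij}f_j)\le\Lambda_i+\sum_j\beta_{ij}f_j^0\le\Lambda_i+(e^t-1)\,a_i\cdot f^0.$$

Add the inequality $t\,a_i\cdot\lfloor u\rfloor\le(e^t-1)\,a_i\cdot\lfloor u\rfloor$ and divide by $\vartheta_i$. □

We can cancel the factor $\phi(\sigma\vartheta_i)$ in (i) by scaling the fractional part beforehand. We call the resulting operation a *phase* with parameter $\theta$.

LEMMA 3.2. *In the setting of Lemma 3.1, let $0<\theta\le\min_i\vartheta_i$. Within the same time bound we can find $u'\in\Re_+^m$, with $u'\le\lceil u\rceil$ in the packing case, such that*

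$$\sigma a_i\cdot(u'-u)\le\begin{cases}\Lambda_i/\vartheta_i&\text{if }\vartheta_i=\theta,\\ \Lambda_i/\vartheta_i+\vartheta_i\,a_i\cdot u&\text{if }\vartheta_i>\theta,\end{cases}\tag{3.1}$$

$$\mathrm{loss}(u,u')+\lambda F(u')\le\frac{\theta(1+\theta)}2\,c^T\mathrm{fr}(u)+\frac{4\lambda\Phi_0}{1-\rho}.\tag{3.2}$$

*Proof.* Apply Lemma 3.1 to $\mathrm{fr}(u)/\phi(\sigma\theta)$, and add $\lfloor u\rfloor$ to the result. Part (i) gives

$$\sigma a_i\cdot(u'-u)\le\frac{\Lambda_i}{\vartheta_i}+\sigma\Big(\frac{\phi(\sigma\vartheta_i)}{\phi(\sigma\theta)}-1\Big)a_i\cdot\mathrm{fr}(u).$$

The coefficient of $a_i\cdot\mathrm{fr}(u)$ is zero if $\vartheta_i=\theta$, and is at most $\vartheta_i$ in any case by Fact 1(d). The same fact bounds the loss from scaling, so part (ii) gives (3.2). In the packing case the scaling is downward, whence $u'\le\lceil u\rceil$. □

Let $\theta_0<\theta_1<\cdots$ be an unbounded sequence with $0<\theta_0\le1$. Starting from $u^0$, run phases $t=0,1,\ldots$ for as long as $\theta_t\le1$. Phase $t$ uses $\theta=\theta_t$, $\lambda=\theta_{t+1}$ and some $\rho_t$, and turns $u^t$ into $u^{t+1}$. Finally, round safely to obtain $z$. We call this procedure a *schedule*.

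For $t\ge1$, the first term on the right of (3.2) is at most $\theta_tF(u^t)$. The final rounding also loses at most $\theta_tF(u^t)$, since by then $\theta_t>1$. These terms cancel when we add up the inequalities (3.2). Writing $\Phi_0^{(t)}$ for the value of $\Phi_0$ in phase $t$, we obtain

$$\mathrm{loss}(u^0,z)\le\frac{\theta_0(1+\theta_0)}2\,c^T\mathrm{fr}(u^0)+\sum_t\frac{4\theta_{t+1}\Phi_0^{(t)}}{1-\rho_t}.\tag{3.3}$$

The next lemma chooses a schedule for programs of large width.

LEMMA 3.3. *There are constants $C_0,C$ with the following property. Let a normalized program and solution $x$ of value $y$ be given. Suppose that $\Lambda\ge C_0$ and $B\ge\Lambda^8$, and put $\theta=\sqrt{2\Lambda/B}$. In the packing case, assume that each nonzero $x_j$ is at least $1/B$. Then we can find a feasible $z\in Z_+^m$ with*

$$\mathrm{loss}(x,z)\le\theta(1+C/\Lambda)\,y+C\theta\Lambda^4e^{-\Lambda}N,\tag{3.4}$$

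*in deterministic time polynomial in $n$, $m$ and $e^\Lambda$. In the packing case, $z\le\lceil x\rceil$ and $Az<B\mathbf 1$.*

*Proof.* If $B\ge m^2$, round $(1-\sigma m/B)x$ greedily. Rounding changes each row by less than $m$, and the loss is at most $ym/B\le\theta y$. So assume $B<m^2$.

*Splitting the rows.* By the definition of $\kappa_i$, for every $M>0$,

$$\sum_{j:\,c_j>M\kappa_i}A_{ij}x_j\le B/M.\tag{3.5}$$

Let $\ell^*=\lceil\frac14\log_2B\rceil$ and $M_\ell=256^\ell\Lambda^2$. We split row $i$ into pieces. The piece of *level* $0$ keeps the entries with $c_j\le M_0\kappa_i$. For $1\le\ell\le\ell^*$, the piece of level $\ell$ keeps those with $M_{\ell-1}\kappa_i<c_j\le M_\ell\kappa_i$. All other entries form the *remainder* of the row.

Our row system consists of the pieces, and the piece of row $i$ at level $\ell$ has weight $M_\ell\kappa_i$. The remainders are left out.

*The schedule.* Put $\theta_0=\theta$ and $\rho_0=1-1/\Lambda$. For $t\ge1$, put $\theta_t=2^t\Lambda\theta$ and $\rho_t=1/2$. In phase $t$, a piece of level $\ell$ has rate $\theta_{\max\{t,\ell\}}$ and allowance

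$$\Lambda_{t,\ell}=\begin{cases}\Lambda&\text{if }t=\ell=0,\\2\Lambda+12(t+\ell)&\text{otherwise.}\end{cases}$$

Since $\Lambda\le B^{1/8}$, we have $\ell^*\theta_{\ell^*}=O(B^{-1/16}\ln B)$. This is at most $1$ when $C_0$ is large, so all rates are at most $1$. There are $O(\ln B)$ phases and levels, and $B<m^2$, so the running time is as claimed.

Start the schedule from $u^0=(1-\sigma\delta)x$, where

$$\delta=\frac{\Lambda+C_1}{\theta B}=\frac\theta2\Big(1+\frac{C_1}\Lambda\Big).$$

The constant $C_1$ is fixed below. The estimates that determine it use only $\delta\le1$, which holds once $C_0\ge C_1$.

*Feasibility.* Fix a row, and let $a$ be its piece of level $\ell$. Put $\mu_\ell=a\cdot u^0$ and $E_t=\sigma a\cdot(u^t-u^0)$, so that $a\cdot u^t=\mu_\ell+\sigma E_t$. By (3.1),

$$E_{t+1}\le\begin{cases}(1+\sigma\theta_\ell)E_t+\theta_\ell\mu_\ell+\Lambda_{t,\ell}/\theta_\ell&\text{if }t<\ell,\\E_t+\Lambda_{t,\ell}/\theta_t&\text{if }t\ge\ell.\end{cases}$$

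Here $0\le1+\sigma\theta_\ell\le1+\theta_\ell$ and $(1+\theta_\ell)^\ell\le e$. The final safe rounding does not increase the error. The errors of all the pieces of the row therefore add up to at most

$$\frac\Lambda\theta+e\sum_{(t,\ell)\ne(0,0)}\frac{2\Lambda+12(t+\ell)}{2^{\max\{t,\ell\}}\Lambda\theta}+e\sum_{\ell=1}^{\ell^*}\ell\,\theta_\ell\mu_\ell.$$

The first sum is $O(1/\theta)$. By (3.5), $\mu_\ell\le2B/M_{\ell-1}$ for $\ell\ge1$. So the second sum is $O(\theta B/\Lambda)=O(1/\theta)$.

Now let $a$ be the remainder. Since $M_{\ell^*}\ge B^2$, (3.5) gives $a\cdot x\le1/B$. For a CIP, the error of $a$ is at most $a\cdot u^0\le2$. For a PIP, we have $z\le\lceil x\rceil\le(B+1)x$, so the error is at most $a\cdot z\le2$.

Thus $\sigma(Az-Au^0)_i<(\Lambda+C_1)/\theta=\delta B$ for a suitable constant $C_1$. Since $u^0$ has slack at least $\delta B$ in every constraint, $z$ satisfies all the constraints strictly.

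*The loss.* In every phase, $1/(1-\rho_t)\le\Lambda$ and $e^{-\rho_t\Lambda_{t,\ell}}\le e^{1-\Lambda-6t-6\ell}$. As $e^6>256$, we get $\Phi_0^{(t)}=O(\Lambda^2e^{-\Lambda-6t}N)$. By (3.3),

$$\mathrm{loss}(x,z)\le\delta y+\frac{\theta(1+\theta)}2(1+\delta)y+O(\theta\Lambda^4e^{-\Lambda}N).$$

Both $\theta$ and $\delta$ are $O(1/\Lambda)$, and (3.4) follows. □

A simpler schedule gives the additive bound, which is the stronger one when $y$ is much larger than $n$.

LEMMA 3.4. *Given a normalized program and solution $x$ of value $y>0$, we can find in deterministic polynomial time a feasible $z\in Z_+^m$ with $\mathrm{loss}(x,z)=O(\min\{n,\sqrt{ny/B}\})$. In the packing case, $z\le\lceil x\rceil$.*

*Proof.* If a vector has more than $n$ fractional coordinates, some nonzero vector in the kernel of $A$ is supported on them. Move along it, in a direction of non-positive loss, until a coordinate becomes integral. By repeating this standard step we can *reduce* any vector to one with at most $n$ fractional coordinates.

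Let $\theta=\sqrt{y/(nB)}$, so that $\theta n=\sqrt{ny/B}$. If $\theta>1$, reduce $x$ and round safely. The loss is at most $n$.

Otherwise, put $\delta=4/(\theta B)$, and note that $\delta y=4\theta n$. For a PIP with $\delta\ge1$, take $z=0$. In all other cases, reduce $(1-\sigma\delta)x$ to a vector $u^0$, which has slack at least $4/\theta$ in every constraint. If $\theta<1/n$, it suffices to round $u^0$ greedily.

If $1/n\le\theta\le1$, run the schedule with $\theta_t=2^t\theta$ and $\rho_t=1/2$ on the rows of $A$. In phase $t$, give each row weight $1$, rate $\theta_t$ and allowance $2t$. By (3.1), each row has total error at most $\sum_t2t/\theta_t\le4/\theta$. By (3.3), the further loss is at most $\theta n+\sum_t8\theta_{t+1}ne^{-t}=O(\theta n)$. □

THEOREM 3.5. *Let $x$ be a feasible fractional solution of a PIP, with value $y>0$ and density $r$, and let $L=\ln(3+r)$. For each of the following guarantees, a feasible integral $z\le\lceil x\rceil$ meeting it can be found in deterministic polynomial time.*

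*(a) If $B>1$, then $Az<b$ and $c^Tz\ge\alpha y$, where $0<\alpha\le1$ and*
$$Bh(\alpha)+\ln\alpha\le L+O(\ln(2\min\{B,L\})).$$

*(b) For a 0/1 program with any $B\ge1$, the bound on $c^Tz$ in (a) holds with $B+1$ in place of $B$.*

*(c) $c^Tz\ge y-O(\min\{n,\sqrt{ny/B}\})$.*

*Proof.* Part (c) is Lemma 3.4. For (b), apply (a) with right-hand side $b+\mathbf 1$. This does not increase the density, and $Az<b+\mathbf 1$ implies $Az\le b$.

For (a), normalize the program and put

$$\Lambda=L+5\ln L+C_2.\tag{3.6}$$

Here $C_2\ge C_0$ is a sufficiently large constant, so that in particular $e^\Lambda\ge\Lambda^5r$. By (1.3) we have $r\le n$, so $e^\Lambda$ is polynomial in $n$.

*Case 1: $B<\Lambda^8$.* Since $B>1$, there is a $T<1$ with $Bh(T)+\ln T=L+\ln(2B^2)$. Lemma 2.1(a) gives value at least $\alpha y$, where $\alpha=T(1-1/(2B))$. Then

$$Bh(\alpha)+\ln\alpha\le Bh(T)+\ln T-B\ln\Big(1-\frac1{2B}\Big)\le L+\ln(2B^2)+1.$$

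This suffices, because $\ln B=O(\ln 2L)$.

*Case 2: $B\ge\Lambda^8$.* We must first remove the very small coordinates of $x$. The guarantee (3.4) is linear in the fractional solution. It reads $c^Tz\ge\tilde c^{\,T}x$, where

$$\tilde c_j=c_j\Big(1-\theta(1+C/\Lambda)-C\theta\Lambda^4e^{-\Lambda}B^{-1}\sum_iA_{ij}\Big)\le c_j.$$

By our choice of $\Lambda$, we have $\tilde c^{\,T}x\ge y-\theta(1+2C/\Lambda)y$. Delete the variables with $\tilde c_j\le0$. This does not decrease $\tilde c^{\,T}x$, which remains at most $y$.

Apply Lemma 2.1(a) to the solution $Bx$, with right-hand side $B^2\mathbf 1$, costs $\tilde c$ and $T=1-\theta/\Lambda$. Here $B^2h(T)\ge B/\Lambda$ by Fact 1(a). Divide the output by $B$. This gives a feasible fractional solution $x'$ whose nonzero coordinates are at least $1/B$. Since $\theta/\Lambda\ge1/B$, it satisfies $x'\le\lceil x\rceil$. Also $BNe^{-B/\Lambda}\le Bye^{\Lambda-B/\Lambda}\le y/B$, so

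$$\tilde c^{\,T}x'\ge T\tilde c^{\,T}x-BNe^{-B/\Lambda}\ge\tilde c^{\,T}x-2\theta y/\Lambda.$$

Lemma 3.3, applied to $x'$ with the original costs, now gives $c^Tz\ge\tilde c^{\,T}x'\ge\alpha y$ with $\alpha=1-\theta(1+O(1/\Lambda))$. By Fact 1(a),

$$Bh(\alpha)\le\frac{B\theta^2}2\big(1+O(1/\Lambda)\big)=\Lambda+O(1).$$

As $\ln\alpha\le0$ and $L\le B$, this proves (a). □

Since $z\le\lceil x\rceil$, integer upper bounds on the variables are respected. For fixed $B>1$ and $y^*\le n$, part (a) gives $\alpha=\Omega((y^*/n)^{1/(B-1)})$, in agreement with (1.1).

## 4. Approximating Covering Integer Programs.

The covering case is shorter, because Lemma 3.3 places no condition on the coordinates of $x$.

THEOREM 4.1. *Let $x$ be a feasible fractional solution of a CIP, with value $y>0$ and density $r$, and let $L=\ln(3+r)$. For each of the following guarantees, a feasible integral $z$ meeting it can be found in deterministic polynomial time.*

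*(a) $c^Tz\le\alpha y$, where $\alpha\ge1$ and $Bh(\alpha)\le L+O(\ln 2L)$.*

*(b) $c^Tz\le y+O(\min\{n,\sqrt{ny/B}\})$.*

*Proof.* Part (b) is Lemma 3.4. For (a), normalize and define $\Lambda$ by (3.6). If $B\ge\Lambda^8$, Lemma 3.3 gives $\alpha=1+\theta(1+O(1/\Lambda))$. As before, $Bh(\alpha)\le\Lambda+O(1)$.

If $B<\Lambda^8$, let $\epsilon=1/(2BL)$, and choose $T>1$ with

$$Bh(T)=L+\ln(2B/\epsilon^2)=L+O(\ln 2L).$$

Lemma 2.1(b) gives cost at most $Ty/(1-\epsilon)+\epsilon y\le\alpha y$, where $\alpha=(1+3\epsilon)T$. By Fact 1(b), $T=O(L)$. Hence $Bh(\alpha)\le Bh(T)+3\epsilon BT=Bh(T)+O(1)$. □

COROLLARY 4.2. *For every PIP and CIP with $y^*>0$, the ratios (1.6) can be achieved in deterministic polynomial time.*

*Proof.* If $n\le y^*$, then $\Gamma=\Theta(n/y^*)$, and the additive bounds apply. Otherwise $L=O(\Gamma)$ by (1.3). For CIPs, combine Theorem 4.1(a) with Fact 1(b). For PIPs with $B\ge2$, combine Theorem 3.5(a) with Fact 1(c) and the bound $h(\alpha)\ge(1-\alpha)^2/2$. For PIPs with $B<2$ the claim is trivial, since $\Gamma\ge\ln2$. □

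### 4.1. Applications to domination and matching.

In the $B$-domination problem, facilities are placed on the vertices of a directed graph, with repetitions allowed. Each closed out-neighborhood must receive at least $B$ of them. Here $\Delta$ is one more than the maximum in-degree, and adding up the constraints gives $n/y^*\le\Delta/B$. So the covering ratio in (1.6) holds with $\Gamma=\ln(1+\Delta/B)$. The corresponding degree bounds of Naor & Roth [11] and Srinivasan [17] have $\ln\Delta$ in this position.

In weighted simple $B$-matching, we choose a heaviest set of hyperedges that uses each vertex at most $B$ times. This is a 0/1 PIP with upper bounds $1$. Its density is $\bar k/B$, where $\bar k$ is the average edge size with edge $j$ given weight $c_jx_j$. Theorem 3.5 gives the ratio $1-O(\sqrt{\ln(3+\bar k/B)/B})$, whatever the size of the largest edge.

## 5. Programs with Large Integrality Gap.

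All the programs in this section are 0/1 programs with unit costs. We bound their ratio $n/y^*$, and hence also their density at an optimal solution. For large $n/y^*$ we use random constraints, as Alon [1] did for transversals. Some care is needed to avoid losing a factor that depends on $B$.

Fix an integer $B\ge1$, and let $R$ exceed a sufficiently large absolute constant. Put $k=B$ for covering and $k=B+1$ for packing. In this section, let

$$L=\ln R,\qquad q=\lceil L^2\rceil,\qquad f=qk,\qquad g(T)=kh(T)+\ln T.$$

Choose $T_0$ with $g(T_0)=L-5\ln L$, taking $T_0>1$ for covering and $T_0<1$ for packing. Then $T_0=O(L)$. Set $m=\lceil q^2k/T_0\rceil$ and $T=q^2k/m$.

We have $0\le\ln(T_0/T)\le T_0/(q^2k)$. On $[T,T_0]$, the derivative of $g$ with respect to the logarithm of its argument has absolute value at most $k(T_0+1)$. So $g$ varies by at most $1$ on this interval. In particular, $T$ lies on the same side of $1$ as $T_0$. Using Fact 1(b) and (c), we obtain

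$$|g(T)-L+5\ln L|\le1,\qquad kh(T)=O(L),\qquad |T-1|+|\ln T|=O(L/\sqrt k).\tag{5.1}$$

Call an integer $s$ *bad* if $s\le k$ in the covering case, or if $s\ge k$ in the packing case.

LEMMA 5.1. *Let $J$ be a fixed $f$-subset of $\{1,\ldots,m\}$, and let $S$ be a uniformly random $f$-subset. Then $|S\cap J|$ is bad with probability $\Omega(e^{-kh(T)}/L)$.*

*Proof.* Let $p=f/m=T/q\le1/2$ and $\mu=pf=Tk$. Write $\pi(s;M)=\binom Msp^s(1-p)^{M-s}$. Then

$$\Pr(|S\cap J|=s)=\pi(s;f)\,\pi(f-s;m-f)/\pi(f;m).$$

For $1\le s<M$, Stirling's formula gives

$$\pi(s;M)=\Theta\big((s(1-s/M))^{-1/2}\big)\,e^{-M\,\mathrm{KL}(s/M,\,p)},$$

where $\mathrm{KL}$ is the binary relative entropy. Put $I(s)=s\ln(s/\mu)+\mu-s$. The inequality $\ln(1+u)\le u$ gives

$$f\,\mathrm{KL}\Big(\frac sf,p\Big)\le I(s)+\frac{(\mu-s)^2}{f-\mu},\qquad(m-f)\,\mathrm{KL}\Big(\frac{f-s}{m-f},p\Big)\le\frac{(\mu-s)^2}{(f-\mu)(1-p)}.$$

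Hence, for $1\le s<f$,

$$\Pr(|S\cap J|=s)\ge\Omega(s^{-1/2})\exp\big(-I(s)-6(\mu-s)^2/f\big).$$

There are at least $\sqrt k/L$ bad integers $s$ with $|s-k|\le\sqrt k/L$, and they lie in $[k/2,3k/2]$. We have $I(k)=kh(T)$ and $I'(s)=\ln(s/k)-\ln T$. For each of these integers, (5.1) therefore gives $I(s)\le kh(T)+O(1)$ and $(\mu-s)^2/f=O(L^2/q)=O(1)$. Summing over them proves the lemma. □

THEOREM 5.2. *There is a constant $R_0$ such that, for every integer $B\ge1$ and every $R\ge R_0$, there are a 0/1 CIP and a 0/1 PIP of width $B$ with $n/y^*\le R$ and the following property. The ratio $\alpha$ of the integral optimum to $y^*$ satisfies, respectively,*

$$Bh(\alpha)\ge\ln R-O(\ln\ln R),\qquad(B+1)h(\alpha)+\ln\alpha\ge\ln R-O(\ln\ln R).$$

*Proof.* There are $m$ variables. Each constraint compares the sum of $f$ of them with $B$. First include the $m$ constraints given by the cyclic intervals of length $f$. The vector $(B/f)\mathbf 1$ meets every constraint with equality, and adding up the interval constraints shows that it is optimal. So $y^*=mB/f=qB/T$.

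Call $z\in Z_+^m$ a *candidate* if its coordinates sum to $f-1$ in the covering case, or to $f$ in the packing case. Fix a candidate $z$ and an $f$-set $J$ containing its support.

In any partition of $J$ into $q$ sets of size $k$, some part has $z$-sum at most $B-1$ (covering) or at least $B+1$ (packing). By averaging over partitions, a random $k$-subset of $J$ has this property with probability at least $1/q$. Conditional on a bad value of $|S\cap J|$, the set $S\cap J$ can be coupled to lie inside (covering) or to contain (packing) a uniformly random $k$-subset of $J$. By Lemma 5.1, the constraint given by a random $S$ is thus violated by $z$ with probability $\Omega(e^{-kh(T)}/(qL))$.

There are at most $\binom{m+f}f\le(e(1+q/T))^f=e^{O(fL)}$ candidates. By the union bound, some family of $O(fqL^2e^{kh(T)})$ further constraints excludes them all. Since $f/y^*\le2T$ and $m/y^*\le2q$,

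$$n/y^*\le2q+O(qL^2e^{g(T)})=O(R/L)\le R.$$

In the covering case, the integral optimum is at least $f=Ty^*$. Hence $Bh(\alpha)\ge g(T)-\ln T\ge L-O(\ln L)$.

In the packing case, the optimum is less than $f$, so $\alpha\le Tk/B$. The function $g(a)=ka-k-B\ln a$ decreases on $(0,B/k]$ and is non-positive on $[B/k,1]$. So $T<B/k$, and $g(\alpha)\ge g(T)$ if $\alpha\le T$. If $T<\alpha\le Tk/B$, then $g(\alpha)\ge g(T)-B\ln(k/B)\ge g(T)-1$. Now (5.1) completes the proof. □

For small $n/y^*$ we adapt the classical Hadamard example from discrepancy theory (see [16]).

THEOREM 5.3. *For every $B\ge1$ and $0<R\le1$, there are a 0/1 CIP and a 0/1 PIP, of width at least $B$ and with $n/y^*\le R$, whose integral optima differ from $y^*$ by $\Omega(\min\{R,\sqrt{R/B}\})\,y^*$.*

*Proof.* Let $s=\lceil2/R\rceil$, and let $m\ge4$ be the least power of two with $sm/2\ge B$. Then $m=O(1+RB)$. Let $H$ be the Sylvester Hadamard matrix of order $m$. For each non-constant row $H_i$, include the two rows $(\mathbf 1\pm H_i)/2$, with right-hand side $(2s+1)m/4$.

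The vector $x=(s+\frac12)\mathbf 1$ meets all the constraints with equality. Adding the two rows of any pair shows that it is optimal. Thus $y^*=(s+\frac12)m$ and $n/y^*\le2/s\le R$.

Let $z$ be feasible and integral, and put $d=z-x$. The constraints give $\mathrm{loss}(x,z)=-\sigma\mathbf 1\cdot d\ge|H_i\cdot d|$ for every row of $H$. Since $\|Hd\|_2^2=m\|d\|_2^2$, the loss is at least $\|d\|_2\ge\sqrt m/2$. The relative loss is therefore $\Omega(R/\sqrt{1+RB})$. □

## 6. Concluding Remarks.

Two questions remain about the precision of our bounds. When $n/y^*$ is large, the upper and lower bounds differ by $O(\ln\ln(n/y^*))$ in the Chernoff exponent, and we have not determined this second-order term. When $n/y^*\le1$, we know the order of the loss but not its leading constant.

The results of § 5 concern the standard LP relaxation, so they do not rule out better approximations by other means. Our covering algorithm scales variables upward, and does not handle upper bounds on them.

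## Appendix A. Independent rounding followed by repair.

We prove Lemma 2.1. Given $u\in\Re_+^m$, round each $u_j$ independently to an adjacent integer $Z_j$ with mean $u_j$. Each $Z_j$ is a sum of independent 0/1 variables, so

$$\mathbf E[e^{sZ_j}]\le e^{u_j(e^s-1)}\quad(s\in\Re),\qquad\mathbf E[Z_je^{sZ_j}]\le u_je^s\,e^{u_j(e^s-1)}\quad(s\ge0).$$

We also use $e^{sv}-1\le v(e^s-1)$ for $v\in[0,1]$. Write $H=Bh(T)$. Since $H\ge1$, we have $e^{-H/a}\le ae^{-H}$ for $0<a\le1$.

(a) Take $u=Tx$ and $t=\ln(1/T)$. For each pair $(i,j)$ with $A_{ij}>0$, let

$$S_{ij}=\sum_{l:\,A_{il}\le A_{ij}}A_{il}Z_l.$$

Set $z_j=0$ if $S_{ij}\ge B$ for some such $i$, and set $z_j=Z_j$ otherwise. In each row, consider the surviving variable with the largest coefficient. Its survival shows that $(Az)_i<B$. Moreover,

$$c^Tz\ge c^TZ-\sum_{i,j:\,A_{ij}>0}c_jZ_j\exp\big(t(S_{ij}-B)/A_{ij}\big).\tag{A.1}$$

The term for $(i,j)$ has expectation at most

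$$c_jTx_je^t\exp\Big(\frac{(e^t-1)TB-tB}{A_{ij}}\Big)=c_jx_je^{-H/A_{ij}}\le A_{ij}c_jx_je^{-H}.$$

So the right side of (A.1) has expectation at least $Ty-BNe^{-H}$.

(b) Take $u=Tx/(1-\epsilon)$ and $t=\ln T$. For row $i$, let $\tau_i>0$ be the largest coefficient with $\sum_{j:\,A_{ij}\ge\tau_i}A_{ij}x_j\ge\epsilon B$. By maximality, the sum $S_i=\sum_{j:\,A_{ij}\le\tau_i}A_{ij}Z_j$ has mean at least $TB$.

By averaging, some column $j$ has $A_{ij}\ge\tau_i$ and $c_j\le\kappa_i/\epsilon$. If $S_i<B$, add $\lceil B/\tau_i\rceil\le2B/\tau_i$ copies of this column. The resulting vector $z$ is feasible, and

$$c^Tz\le c^TZ+\sum_i\frac{2B\kappa_i}{\epsilon\tau_i}\exp\big(t(B-S_i)/\tau_i\big).\tag{A.2}$$

The $i$th exponential has expectation at most $e^{-H/\tau_i}\le\tau_ie^{-H}$. So the right side of (A.2) has expectation at most $Ty/(1-\epsilon)+2BNe^{-H}/\epsilon$.

The right sides of (A.1) and (A.2) are sums of polynomially many products of independent factors. Their conditional expectations can thus be computed exactly. Fixing the $Z_j$ one at a time gives the required deterministic algorithms. □
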